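\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}

\title{The largest step size attainable by reusing data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Primal-dual iterative regularization can reuse the linear system $Ax=b$
by applying an activation operator, such as a Landweber step or a Kaczmarz
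sweep, after each proximal step. The existing analysis requires the step
sizes to satisfy $\rho=\sigma\gamma\|A\|^2<1$, while the method without
activations converges for $\rho<4/3$. We ask how large $\rho$ can be if the
activation is well chosen, and we prove that the threshold is exactly $3$.
With two Landweber steps, of lengths $2\sigma\gamma/3$ and $\sigma\gamma/4$,
the method converges for every convex regularizer whenever $\rho<3$. At noise
level $\delta$, early stopping then gives a Lagrangian gap and a residual of
order $\delta$. If $\rho\geq3$, then for every matrix and every activation,
even a nonlinear or discontinuous one, some convex regularizer makes the
method cycle. One Landweber step reaches $8/3$ but not $3$, and the exact
projection onto the linear system reaches only $2$. A Kaczmarz sweep can cause
divergence for every $\rho>1$, so the known condition is sharp for general
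activations.
\end{abstract}

\section{Introduction}

A linear inverse problem is often solved by minimizing a convex regularizer
$J$ over the solutions of $Ax=b$. When the data are noisy, iterative
regularization runs an optimization algorithm on this problem and stops it
early. If $J$ is neither smooth nor strongly convex, a natural choice is the
primal-dual algorithm of Chambolle and Pock \cite{CP}, whose regularization
properties are studied in \cite{MMRV,MBR}.

Vega, Molinari, Rosasco and Villa \cite{VMRV} proposed to use the data more
than once per iteration. After each proximal step they apply an
\emph{activation}, an operator that moves the iterate towards the solutions of
the linear system. Their experiments show a benefit, but their bounds do not:
the activation appears in them only through additional error terms. Their
condition on the primal and dual step sizes, $\rho:=\sigma\gamma\|A\|^2<1$, is
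the same for all activations.

At fixed step sizes, an activation cannot change the leading term of the
residual of the averaged iterates when the dual solution is unique
(Remark~\ref{r:why}). To improve that term, it has to make larger steps
possible. We therefore ask:
\begin{quote}
\emph{How large can $\rho$ be, if we may choose the activation but require
convergence for every convex regularizer?}
\end{quote}
The answer is $3$. It is attained by two Landweber steps with explicit lengths,
and no activation exceeds it on any matrix. Table~\ref{t:main} shows that the
threshold depends strongly on how the data are reused. In particular, solving
the linear system exactly is worse than taking one Landweber step, and a
Kaczmarz sweep can be worse than doing nothing.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|l|}
\hline
Activation & Threshold for $\rho$ & Reference\\ \hline
Serial projections (Kaczmarz) & $1$ & \cite{BL} and Proposition~\ref{p:others}\\
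None & $4/3$ & \cite{HMY,HMXY,LY}\\
Projection onto $\{Ax=b\}$ & $2$ & Proposition~\ref{p:others}\\
One Landweber step, best length & in $[8/3,3[$ & Proposition~\ref{p:others}\\
Two Landweber steps & $3$ & Theorems~\ref{t:pos} and \ref{t:neg}\\
Any activation & at most $3$ & Theorem~\ref{t:neg}\\ \hline
\end{tabular}
\caption{The largest number below which every value of $\rho$ gives convergence
for all matrices and all convex regularizers.}\label{t:main}
\end{table}

\textbf{Related works.}
Activations were introduced in primal-dual splitting by Brice\~no-Arias and
L\'opez Rivera \cite{BL}, randomized in \cite{BDV}, and analyzed under noise in
\cite{VMRV}. For our problem these works assume $\rho<1$. Without activations,
the sharp bound is $4/3$ \cite{HMY,HMXY,LY}, also with preconditioning
\cite{MCJH}. If the extrapolation parameter $\theta$ of \cite{CP} is changed,
convergence holds for $\theta>1/2$ and $\rho<4/(1+2\theta)$ \cite{BUG}, and for
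$0<\theta\leq1/2$ and
$\rho<4\theta(2-\theta)/(1-2\theta+9\theta^2-4\theta^3)$ \cite{U}. These are the
convergence results closest to ours. They cover more general saddle point
problems, and both ranges stay below $\rho=2$. Numerical certificates for
particular parameters are given in \cite{UBTG}. Larger steps can also be
obtained by adding convex combination steps \cite{CYBC}; that method has a
different form, and our upper bound does not concern it.

Our Lyapunov function comes from a multiplier of Zames--Falb type \cite{ZF}, a
tool brought to optimization in \cite{LRP}. Subgradient inequalities between
consecutive iterates are already used in \cite{BUG,U}; we also use them between
iterates two steps apart. Cycles are an established way to disprove convergence
of a given method \cite{GDT}. Here they exclude all activations at once.

Section~\ref{s:not} fixes the notation and Section~\ref{s:alg} describes the
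algorithm. Section~\ref{s:main} states the main results, and
Section~\ref{s:impl} treats specific activations. After the conclusions,
Section~\ref{s:proofs} contains the proofs.

\section{Notation and background}\label{s:not}

We write $\Gamma_0(\R^p)$ for the proper, convex, lower semicontinuous
functions on $\R^p$. For $J\in\Gamma_0(\R^p)$, the subdifferential $\partial J$
has closed graph, and $x=\prox_J(y)$ if and only if $y-x\in\partial J(x)$. The
indicator function of a closed convex set $I$ is $\iota_I$, and the projection
onto it is $P_I$. For symmetric matrices, $\preceq$ is the semidefinite order,
and $\|x\|_M^2=\scal{Mx}{x}$. The pseudoinverse of $A$ is $A^\dagger$.

Set $\chi(s)=s+\sqrt{s^2-1}$ for $s\geq1$. Let $y$ be a real polynomial of
degree at most $k$, let $E\subset[0,1]$ have measure $|E|>0$, and let $s\geq0$.
The inequalities of Remez and Chebyshev \cite[Section 5.1]{BE} imply
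\begin{equation}\label{e:remez}
\sup_{[0,1]}|y|\leq\chi\Big(\frac2{|E|}-1\Big)^k\sup_E|y|,
\qquad |y(-s)|\leq\chi(1+2s)^k\sup_{[0,1]}|y|.
\end{equation}

\section{Main problem and algorithm}\label{s:alg}

Let $A\in\R^{d\times p}$ be nonzero, let $b$ belong to its range, and let
$J\in\Gamma_0(\R^p)$. The problem is
\begin{equation}\label{e:P}
\min_{x\in C}J(x),\qquad C=\{x\in\R^p: Ax=b\}.
\end{equation}
We consider only regularizers for which the set of saddle points
\[
\mathcal Z=\{(\bar x,\bar u): A\bar x=b,\ -A^*\bar u\in\partial J(\bar x)\}
\]
is nonempty. The Lagrangian gap associated with $(\bar x,\bar u)\in\mathcal Z$ is
\[
F(x)=J(x)-J(\bar x)+\scal{\bar u}{Ax-b}\geq0 .
\]
The available data $b^\delta$ satisfy $\|b^\delta-b\|\leq\delta$ and need not
belong to the range of $A$.

\subsection{Primal-dual splitting with an activation}

The algorithm of \cite{VMRV} uses positive definite preconditioners $\Sigma$
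and $\Gamma$; scalar step sizes correspond to $\Sigma=\sigma\Id$ and
$\Gamma=\gamma\Id$. In the variables $\Sigma^{-1/2}x$ and $\Gamma^{-1/2}u$ both
preconditioners become the identity, and $(A,b,J)$ becomes
$(\Gamma^{1/2}A\Sigma^{1/2},\Gamma^{1/2}b,J\circ\Sigma^{1/2})$.
We work in these variables and write
\[
S=A^*A,\qquad \rho=\|A\|^2,\qquad L_\kappa x=x-\kappa A^*(Ax-b^\delta).
\]
Thus $L_\kappa$ is the Landweber step of length $\kappa$. Given
$T\colon\R^p\to\R^p$ and $(x^0,u^0)$, set $p^0=\bar p^0=Tx^0$ and iterate
\begin{equation}\label{e:PDA}\tag{PDA}
\begin{aligned}
u^{k+1}&=u^k+A\bar p^k-b^\delta, &\qquad x^{k+1}&=\prox_J(p^k-A^*u^{k+1}),\\
p^{k+1}&=Tx^{k+1}, & \bar p^{k+1}&=p^{k+1}+x^{k+1}-p^k .
\end{aligned}
\end{equation}
The averaged iterate is $X^N=\frac1N\sum_{k=1}^Nx^k$. Define
$w^k=u^0+\sum_{i=1}^k(Ax^i-b^\delta)$. By induction,
$u^{k+1}=w^k+Ap^k-b^\delta$. Hence, as in the one-step formulation given in
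\cite{VMRV}, the algorithm is equivalent to
\begin{equation}\label{e:red}
x^{k+1}=\prox_J(L_1Tx^k-A^*w^k),\qquad w^{k+1}=w^k+Ax^{k+1}-b^\delta .
\end{equation}

\begin{definition}
Let $\delta=0$. A map $T$ is an \emph{activation} if
\[
\|Tx-\bar x\|\leq\|x-\bar x\|\qquad\text{for all }x\in\R^p,\ \bar x\in C.
\]
It is \emph{strict} if the inequality is strict whenever $Tx\neq x$. We call
$T$ \emph{stable} if $(x^k)$ converges to a solution of \eqref{e:P} for every
$J$ with $\mathcal Z\neq\emptyset$ and every $(x^0,u^0)$.
\end{definition}

The displayed inequality is Assumption A3(b) of \cite{VMRV} for exact data,
required for all regularizers at once. The four families proposed there are
strict activations: serial projections, parallel projections, Landweber steps
with $0<\kappa\rho<2$, and Landweber steps of adaptive length.

\begin{remark}[Why the step size matters]\label{r:why}
By the definition of $w^N$,
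\begin{equation}\label{e:tel}
AX^N-b^\delta=(w^N-u^0)/N .
\end{equation}
Suppose that $\delta=0$, that the dual solution $\bar u$ is unique, and that
$(x^k,w^k)$ converges to a saddle point. In the original variables,
\eqref{e:tel} gives $AX^N-b=(\bar u-u^0+o(1))/(\gamma N)$. The leading term
depends on $\gamma$ but not on $T$.
\end{remark}

\section{Main results}\label{s:main}

The first result gives convergence and stability bounds in the whole range
$\rho<3$.

\begin{theorem}\label{t:pos}
Let $\rho<3$ and $T=L_{1/4}L_{2/3}$. There is a constant $c$, depending only on
$\rho$, with the following property. Let $J\in\Gamma_0(\R^p)$,
$(\bar x,\bar u)\in\mathcal Z$ and $D=\|x^0-\bar x\|+\|u^0-\bar u\|$. Then, for
every $N\geq1$,
\begin{gather}
\|x^N-\bar x\|+\|w^N-\bar u\|\leq c\,(D+N\delta),\label{e:b1}\\
F(X^N)\leq c\Big(\frac{D^2}N+N\delta^2\Big),\qquad
\|AX^N-b\|\leq c\Big(\frac DN+\delta\Big).\label{e:b2}
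\end{gather}
If $\delta=0$, then $(x^k,w^k)$ converges to a point of $\mathcal Z$.
\end{theorem}

\begin{corollary}[Early stopping]
In the setting of Theorem~\ref{t:pos}, let $0<\delta\leq1$ and
$N=\lceil1/\delta\rceil$. Then
\[
F(X^N)\leq c\,(D^2+2)\,\delta,\qquad \|AX^N-b\|\leq c\,(D+1)\,\delta .
\]
\end{corollary}

For $\rho<1$, the bounds of \cite{VMRV} give order $\delta$ for the gap and
order $\sqrt\delta$ for the residual. Our better residual bound comes from the
standard identity \eqref{e:tel}. The main contribution is the range of $\rho$,
and the next result shows that it cannot be enlarged.

\begin{theorem}\label{t:neg}
Let $\delta=0$, let $A$ be any matrix with $\rho\geq3$, and let $T$ be any
activation.
\begin{enumerate}
\item[(i)] There are a function $J$, the indicator of a segment, with
$\mathcal Z\neq\emptyset$, and an initial point for which $(x^k)$ has period
$3$ or $4$ and is never feasible. In particular, $T$ is not stable.
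\item[(ii)] Suppose in addition that $\rho>3$, that $T$ is strict and that
$\ker A\neq\{0\}$. Then there are a polyhedral $J$, a saddle point, an initial
point and $\varepsilon>0$ such that $F(X^N)=\varepsilon$ for every $N\geq1$.
\end{enumerate}
\end{theorem}

No regularity of $T$ is assumed, and there is no limit on the cost of
evaluating it. Part (ii) shows that averaging does not remove the obstruction.

\begin{remark}[The role of convexity]
The number $3$ cannot be found by a linear stability test or by monotonicity
alone. Let $A=\sqrt\rho\Id$, $b=0$ and $L_1T=q\Id$. For $J=0$, the iteration
converges when $\rho/2-1<q<1$, which allows every $\rho<4$. On the other hand,
identify $\R^2$ with $\mathbb C$ and replace $\partial J$ by multiplication by
$q/i-1-\rho/(i-1)$. Then \eqref{e:red} has the orbit $x^k=i^k$,
$A^*w^k=\rho\,i^{k+1}/(i-1)$. The multiplier has real part $\rho/2-1$, so this
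operator is maximally monotone as soon as $\rho\geq2$.
\end{remark}

In \cite{VMRV} the activation may also change along the iterations, so that
$T$ is replaced by $T_k$ in \eqref{e:red}. We do not know the exact threshold
in this case, but it is still finite for the operators used there. Call $T$
\emph{homogeneous} if $T(\bar x+\xi v)-\bar x=\xi(T(\bar x+v)-\bar x)$ for all
$\bar x\in C$, $v\in\R^p$ and $\xi\in\R$. The four families of \cite{VMRV} and
their compositions are homogeneous.

\begin{proposition}\label{p:sched}
Let $\delta=0$ and $\rho>16$. For every sequence $(T_k)$ of homogeneous
activations, there are $J\in\Gamma_0(\R^p)$ with $\mathcal Z\neq\emptyset$ and
an initial point for which $(x^k)$ is unbounded.
\end{proposition}

\section{Implementation details}\label{s:impl}

Theorem~\ref{t:pos} follows from a criterion that also applies to other ways of
reusing the data.

\begin{assumption}\label{a:H}
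There are a symmetric $R\in\R^{d\times d}$ and $\varepsilon\in\,]0,1/3]$ such that
\begin{enumerate}
\item[(H1)] $L_1Tx=x-A^*R(Ax-b^\delta)$ for every $x$;
\item[(H2)] $R\succeq(\frac16+\varepsilon)\Id$;
\item[(H3)] $A^*(\Id+2R)A\preceq4(1-\varepsilon)\Id$.
\end{enumerate}
\end{assumption}

\begin{proposition}\label{p:crit}
Under Assumption~\ref{a:H}, the conclusions of Theorem~\ref{t:pos} hold with a
constant $c$ that depends only on $\varepsilon$ and on an upper bound for $\|R\|$.
\end{proposition}

The matrix $R$ plays the role of the scalar $\theta$ in \cite{BUG}, whose
conditions correspond to (H3) and to (H2) with $1/2$ in place of $1/6$. Without
activation, $R=\Id$, and we recover $\rho<4/3$. To approach $3$, the matrix $R$
must be close to $1/6$ on the top singular vectors of $A$. Two Landweber steps
achieve this.

\begin{lemma}\label{l:two}
If $\rho<3$, then $T=L_{1/4}L_{2/3}$ satisfies Assumption~\ref{a:H} with
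$\varepsilon=(3-\rho)/13$ and $\|R\|\leq2$. For $\delta=0$ it is an activation.
\end{lemma}

\begin{remark}[Cost]
With scalar step sizes, this activation consists of the two updates
\[
x\leftarrow x-\tfrac23\sigma\gamma A^*(Ax-b^\delta),\qquad
x\leftarrow x-\tfrac14\sigma\gamma A^*(Ax-b^\delta).
\]
An iteration needs one proximal step, three products with $A$ and three with
$A^*$. Compared with the bound $4/3$, the product $\sigma\gamma$ grows by the
factor $9/4$. A saving in time can therefore be expected mainly when the
proximal step dominates the cost. Our constant $c$ is not uniform as
$\rho\to3$.
\end{remark}

\begin{example}
At $\rho=3$ this method already cycles for the $\ell^1$-norm. Minimize $|x|$
subject to $x=1$, with $\sigma=1$ and $\gamma=3$. In the original variables,
$x^{k+1}=\prox_{|\cdot|}((x^k+1)/2-w^k)$ and $w^{k+1}=w^k+3(x^{k+1}-1)$. This
recursion has the orbit
$(0,-\frac72)\to(3,\frac52)\to(0,-\frac12)\to(0,-\frac72)$.
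\end{example}

The last result completes Table~\ref{t:main}. A \emph{Kaczmarz sweep} is the
composition of the projections onto all the equations of $Ax=b$, in their given
order. It is an averaged operator, so it is stable for $\rho<1$ by
\cite[Theorem 3.2(ii)]{BL}.

\begin{proposition}\label{p:others}
Let $\delta=0$.
\begin{enumerate}
\item[(i)] For every $\rho>1$ there is a system with two unknowns, rows of equal
norm and $\|A\|^2=\rho$ on which the Kaczmarz sweep is not stable.
\item[(ii)] The projection $T=P_C$ is stable if and only if $\rho<2$.
\item[(iii)] If $\rho<8/3$, then $L_\kappa$ is a stable activation for all
$\kappa>1/2$ close enough to $1/2$. For every $\rho<3$ close enough to $3$,
there is a matrix with $\|A\|^2=\rho$ on which no $L_\kappa$ is stable.
\end{enumerate}
\end{proposition}

\section{Conclusion and future work}

Reusing data can raise the step-size threshold of primal-dual iterative
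regularization from $4/3$ to $3$, and no fixed activation raises it further.
Two Landweber steps attain this value, and one does not. A Kaczmarz sweep can
lower the threshold to $1$. We leave open the exact threshold for one Landweber
step and the exact threshold for sequences of homogeneous activations, which
lies in $[3,16]$. We have not studied the dual activations of \cite{VMRV}, nor
the practical performance of the larger steps.

\section{Proofs}\label{s:proofs}

\subsection{Proof of Proposition~\ref{p:crit}}

Throughout the proof, $c$ denotes constants that depend only on $\varepsilon$
and on a bound for $\|R\|$. Note that (H2) and (H3) imply $\|A\|^2<3$. Set
\[
t=\frac16+\frac\varepsilon2,\qquad \nu=\frac12-t,\qquad \mu=\frac\nu{1-\nu}.
\]
Since $1/6<t\leq1/3$, we have $0<\mu<1/2$. Hence there is $a\in\,]0,1[$ with
\begin{equation}\label{e:a}
\mu=\frac a{1+a^2}.
\end{equation}
This is where the constant $1/6$ is needed. Define
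\[
B=A^*RA,\qquad G=B-tS,\qquad P=\Id-\tfrac12B-\tfrac14S,\qquad K=P+tG.
\]
By (H2) and (H3), $G\succeq\frac\varepsilon2S$ and
$K\succeq P\succeq\varepsilon\Id$.

\medskip\noindent\textbf{Step 1: the error equations.}
Put $\eta=b^\delta-b$ and
\[
e_k=x^k-\bar x,\qquad m_k=w^k-\bar u-R\eta-\nu Ae_k,\qquad F_k=F(x^k).
\]
Since $\partial F=\partial J+A^*\bar u$, equation \eqref{e:red} and (H1) give,
for $k\geq0$,
\begin{equation}\label{e:err}
\begin{aligned}
f_{k+1}&:=e_k-e_{k+1}-(B+\nu S)e_k-A^*m_k\in\partial F(x^{k+1}),\\
m_{k+1}&=m_k+A\big((1-\nu)e_{k+1}+\nu e_k\big)-\eta .
\end{aligned}
\end{equation}
In particular $F_k$ is finite for $k\geq1$. For any sequence $(y_k)$ write
$\hat y_k=y_k-ay_{k-1}$. For $k\geq1$, the two linear identities in
\eqref{e:err} also hold for $\hat e,\hat m,\hat f$, with $(1-a)\eta$ in place
of $\eta$.

\medskip\noindent\textbf{Step 2: an energy identity.}
For $k\geq1$ let
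\[
s_k=\tfrac12(\hat e_{k+1}+\hat e_k),\qquad d_k=\hat e_{k+1}-\hat e_k,\qquad
h_k=(1-\nu)\hat e_{k+1}+\nu\hat e_k=s_k+td_k .
\]
Then $-\hat f_{k+1}=d_k+(B+\nu S)(s_k-\frac12d_k)+A^*\hat m_k$. Moreover
$\hat m_k+Ah_k=\hat m_{k+1}+(1-a)\eta$, so
\[
\scal{\hat m_k}{Ah_k}=\tfrac12\|\hat m_{k+1}+(1-a)\eta\|^2
-\tfrac12\|\hat m_k\|^2-\tfrac12\|h_k\|_S^2 .
\]
Expanding and using $\nu+t=1/2$, we find
\[
\scal{d_k+(B+\nu S)(s_k-\tfrac12d_k)}{h_k}-\tfrac12\|h_k\|_S^2
=\|s_k\|_G^2+t\|d_k\|_P^2+\scal{Ks_k}{d_k}.
\]
Since $2\scal{Ks_k}{d_k}=\|\hat e_{k+1}\|_K^2-\|\hat e_k\|_K^2$, it follows that
\begin{equation}\label{e:energy}
\begin{aligned}
-\scal{\hat f_{k+1}}{h_k}={}&\|s_k\|_G^2+t\|d_k\|_P^2
+\tfrac12\|\hat e_{k+1}\|_K^2-\tfrac12\|\hat e_k\|_K^2\\
&+\tfrac12\|\hat m_{k+1}+(1-a)\eta\|^2-\tfrac12\|\hat m_k\|^2 .
\end{aligned}
\end{equation}

\medskip\noindent\textbf{Step 3: the use of convexity.}
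For $j,k\geq1$ we have $\scal{f_k}{e_k-e_j}\geq F_k-F_j$ and, since
$F(\bar x)=0$, also $\scal{f_k}{e_k}\geq F_k$. Therefore
\begin{equation}\label{e:cvx}
\Big\langle f_k\ \Big|\ \alpha e_k-\sum_j\alpha_je_j\Big\rangle
\geq\alpha F_k-\sum_j\alpha_jF_j
\qquad\text{if }\alpha_j\geq0\text{ and }\sum_j\alpha_j\leq\alpha .
\end{equation}
By \eqref{e:a}, $\mu-a=-a^2\mu$. For $k\geq3$ define
\begin{align*}
n_k&=\hat e_k+\mu\hat e_{k-1}=e_k-a^2\mu e_{k-1}-a\mu e_{k-2},\\
\Phi_k&=F_k-a^2\mu F_{k-1}-a\mu F_{k-2}.
\end{align*}
Then $h_k=(1-\nu)n_{k+1}$. The coefficients of $n_k$ sum to
$\omega=(1-a^3)/(1+a^2)>0$, so \eqref{e:cvx} gives
\[
E_k:=\scal{f_k}{n_k}-\Phi_k\geq0 .
\]
In $n_k-an_{k+1}$ the terms in $e_{k-1}$ cancel:
\[
n_k-an_{k+1}=(1+a^3\mu)e_k-ae_{k+1}-a\mu e_{k-2}.
\]
These coefficients sum to $(1-a)\omega>0$, so \eqref{e:cvx} also gives
$\scal{f_k}{n_k-an_{k+1}}\geq\Phi_k-a\Phi_{k+1}$. Consequently
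\begin{equation}\label{e:mult}
\begin{aligned}
\scal{\hat f_{k+1}}{n_{k+1}}
&=\scal{f_{k+1}}{n_{k+1}}-\scal{f_k}{n_k}+\scal{f_k}{n_k-an_{k+1}}\\
&\geq E_{k+1}-E_k+(1-a)\Phi_{k+1}.
\end{aligned}
\end{equation}
Finally, $\Phi_{k+1}=\omega F_{k+1}+\Psi_{k+1}-\Psi_k$, where
$\Psi_k=(a+a^2)\mu F_k+a\mu F_{k-1}\geq0$.

\medskip\noindent\textbf{Step 4: the Lyapunov inequality.}
For $k\geq3$ define the following sums of nonnegative terms:
\begin{align*}
W_k&=\tfrac12\|\hat e_k\|_K^2+\tfrac12\|\hat m_k\|^2
+(1-\nu)\big(E_k+(1-a)\Psi_k\big),\\
Q_k&=\|s_k\|_G^2+t\|d_k\|_P^2+(1-\nu)(1-a)\omega F_{k+1}.
\end{align*}
Let $W'_{k+1}$ be $W_{k+1}$ with $\hat m_{k+1}$ replaced by
$\hat m_{k+1}+(1-a)\eta$. By \eqref{e:energy} and \eqref{e:mult},
$W'_{k+1}+Q_k\leq W_k$. In particular
$\|\hat m_{k+1}+(1-a)\eta\|\leq\sqrt{2W_k}$, and thus
\begin{equation}\label{e:lyap}
W_{k+1}+Q_k\leq W_k+\delta\sqrt{2W_k}+\tfrac12\delta^2
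=\tfrac12\big(\sqrt{2W_k}+\delta\big)^2 .
\end{equation}

\medskip\noindent\textbf{Step 5: the stability bounds.}
Since $\scal{f_{k+1}}{e_{k+1}}\geq0$, equation \eqref{e:err} gives
\[
\|e_{k+1}\|^2+\|f_{k+1}\|^2\leq\|e_{k+1}+f_{k+1}\|^2
\leq c\,(\|e_k\|+\|m_k\|)^2 .
\]
Hence $e_k$, $m_k$ and $f_k$ have norm at most $c(D+\delta)$ for $k\leq3$. As
$0\leq F_k\leq\scal{f_k}{e_k}$, we get
$W_3+F_1+F_2+F_3\leq c(D+\delta)^2$. By \eqref{e:lyap},
$\sqrt{2W_k}\leq c(D+k\delta)$ for $k\geq3$. This bounds $\hat e_k$ and
$\hat m_k$. Since $e_k=ae_{k-1}+\hat e_k$ with $a<1$, and likewise for $m_k$,
we obtain $\|e_k\|+\|m_k\|\leq c(D+k\delta)$ for $k\geq1$. This proves
\eqref{e:b1}, and the residual bound follows from \eqref{e:tel}. Summing
\eqref{e:lyap} gives $\sum_{k=1}^NF_k\leq c(D+N\delta)^2$, and the bound on
$F(X^N)$ follows from convexity.

\medskip\noindent\textbf{Step 6: convergence for exact data.}
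If $\delta=0$, then $\sum_kQ_k<\infty$. Thus $d_k\to0$ and $As_k\to0$, so
$A\hat e_k\to0$. Since $\hat y_k\to0$ implies $y_k\to0$, we get
$x^{k+1}-x^k\to0$ and $Ax^k\to b$. By \eqref{e:b1}, a subsequence
$(x^{k_j},w^{k_j})$ converges to some $(x^*,w^*)$. Passing to the limit in
\[
x^k-x^{k+1}-A^*R(Ax^k-b)-A^*w^k\in\partial J(x^{k+1})
\]
shows that $(x^*,w^*)\in\mathcal Z$. Apply \eqref{e:b1} with this saddle point
to the recursion \eqref{e:red} started at $(x^{k_j},w^{k_j})$, and let
$j\to\infty$. It follows that the whole sequence converges to $(x^*,w^*)$.\qed

\subsection{Proof of Lemma~\ref{l:two} and Theorem~\ref{t:pos}}

The step $L_\kappa$ multiplies the residual $Ax-b^\delta$ by $\Id-\kappa AA^*$.
By induction, $T=L_{\kappa_l}\cdots L_{\kappa_1}$ satisfies (H1) with
$R=r(AA^*)$, where the polynomial $r$ is defined by
\begin{equation}\label{e:r}
1-\lambda r(\lambda)=(1-\lambda)\prod_{i=1}^l(1-\kappa_i\lambda).
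\end{equation}
For the lengths $2/3$ and $1/4$ we have
$r(\lambda)=(23-13\lambda+2\lambda^2)/12$, and
\[
r(\lambda)-\frac16=\frac{(3-\lambda)(7-2\lambda)}{12},\qquad
4-\lambda\big(1+2r(\lambda)\big)=\frac{(3-\lambda)(8-7\lambda+2\lambda^2)}6 .
\]
On $[0,\rho]$ we have $7-2\lambda\geq1$ and $8-7\lambda+2\lambda^2\geq15/8$. The
two expressions are therefore at least $(3-\rho)/12$ and $5(3-\rho)/16$,
respectively. This gives (H2) and (H3) with $\varepsilon=(3-\rho)/13$. Also
$0<r\leq23/12$ on $[0,\rho]$. Both lengths satisfy $\kappa\rho<2$, so for
$\delta=0$ the map $T$ is nonexpansive and fixes $C$. This proves the lemma,
and Theorem~\ref{t:pos} follows from Proposition~\ref{p:crit}.\qed

\subsection{Reduction to a line}

From now on $\delta=0$. Fix $\bar x\in C$, a unit vector $v$ with
$\lambda:=\|Av\|^2>0$, and a closed interval $I\ni0$. Let
$J=\iota_{\bar x+Iv}$. Then $\bar x$ is the only solution of \eqref{e:P}, and
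$(\bar x,0)\in\mathcal Z$. Start on the line $\bar x+\R v$, and write
$x^k=\bar x+\xi_kv$ and $y_k=\scal{Av}{w^k}$. Then \eqref{e:red} gives
\begin{equation}\label{e:line}
\xi_{k+1}=P_I\big(\varphi(\xi_k)-y_k\big),\qquad
y_{k+1}=y_k+\lambda\xi_{k+1},
\end{equation}
where $(\xi_0,y_0)$ is arbitrary and
\[
\varphi(\xi)=\scal{(\Id-S)v}{T(\bar x+\xi v)-\bar x}.
\]

\begin{lemma}\label{l:lin}
If $T$ is stable and $\varphi(\xi)=q\xi$ for all $\xi$, then $\lambda/2-1<q<1$.
\end{lemma}

\begin{proof}
Take $I=\R$. Stability gives $\xi_k\to0$, and hence
$y_k=q\xi_k-\xi_{k+1}\to0$, from every initial point. So both roots of the
characteristic polynomial $\zeta^2-(1+q-\lambda)\zeta+q$ of \eqref{e:line} lie
in the open unit disc. Their product $q$ is then less than $1$, and the value
$2+2q-\lambda$ of the polynomial at $-1$ is positive.
\end{proof}

\subsection{Proof of Theorem~\ref{t:neg}}

(i) Choose $v$ with $Sv=\rho v$. Then $\lambda=\rho$ and, since $T$ is an
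activation,
\begin{equation}\label{e:phi}
|\varphi(\xi)|\leq(\rho-1)|\xi| .
\end{equation}

\emph{Case 1: $\varphi(2)-\varphi(-1)\leq3$.} Take $I=[-1,2]$. The sequence of
pairs $(\xi,y)$
\[
(-1,Y)\to(2,Y+2\rho)\to(-1,Y+\rho)\to(-1,Y)
\]
is an orbit of \eqref{e:line} provided that
\begin{equation}\label{e:Y3}
\max\{\varphi(2)-2\rho+1,\ \varphi(-1)-\rho+1\}\leq Y\leq\varphi(-1)-2 .
\end{equation}
Such a $Y$ exists because $\varphi(2)-\varphi(-1)\leq3\leq2\rho-3$ and
$\rho\geq3$.

\emph{Case 2: $\varphi(1)-\varphi(-2)\leq3$.} Replacing $v$ by $-v$ replaces
$\varphi(\xi)$ by $-\varphi(-\xi)$ and leads to Case 1.

\emph{Case 3: neither inequality holds.} Adding the two reversed inequalities
gives
\[
[\varphi(1)-\varphi(-1)]+[\varphi(2)-\varphi(-2)]>6 .
\]
Together with \eqref{e:phi}, this shows that, for some $\beta\in\{1,2\}$,
\begin{equation}\label{e:beta}
2\beta<\varphi(\beta)-\varphi(-\beta)\leq(2\rho-2)\beta .
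\end{equation}
Take $I=[-\beta,\beta]$. The sequence
\[
(-\beta,Y)\to(\beta,Y+\rho\beta)\to(\beta,Y+2\rho\beta)
\to(-\beta,Y+\rho\beta)\to(-\beta,Y)
\]
is an orbit of \eqref{e:line} provided that
\begin{equation}\label{e:Y4}
\begin{aligned}
Y&\geq\max\{\varphi(\beta)-(2\rho-1)\beta,\ \varphi(-\beta)-(\rho-1)\beta\},\\
Y&\leq\min\{\varphi(-\beta)-\beta,\ \varphi(\beta)-(\rho+1)\beta\}.
\end{aligned}
\end{equation}
There are four comparisons between a lower and an upper bound. Two follow from
\eqref{e:beta} and the other two from $\rho>2$. So such a $Y$ exists.

In each case $\xi_k\neq0$ for all $k$, so $x^k$ is never feasible.

\medskip
(ii) Since $T$ is strict, $\varphi(\beta)=(\rho-1)\beta$ is impossible: it would
force $T(\bar x+\beta v)=\bar x-\beta v$. So both inequalities in \eqref{e:beta}
are strict. As $\rho>3$, we can choose $Y$ so that \eqref{e:Y3}, respectively
\eqref{e:Y4}, holds with strict inequalities. The $\xi_k$ sum to zero over a
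period, so $(w^k)$ is periodic too. Hence the vectors
\[
g^k=L_1Tx^{k-1}-A^*w^{k-1}-x^k
\]
take finitely many values. The strict inequalities say that
$\xi_k\scal{g^k}{v}>0$.

Let $z\in\ker A$ be a unit vector; it is orthogonal to $v$. Let $\Delta$ be the
triangle with base $\bar x+Iv$ and apex $\bar x+\varepsilon z$, and replace $J$
by
\[
J(x)=\iota_\Delta(x)-\scal z{x-\bar x}.
\]
We have $g^k\in\partial J(x^k)$ if $\scal{g^k+z}{x-x^k}\leq0$ at the three
vertices $x$ of $\Delta$. This holds at the endpoints of the base, by
\eqref{e:line}. At the apex the expression equals
$-\xi_k\scal{g^k}v+\varepsilon\scal{g^k+z}z$, which is negative for all $k$ if
$\varepsilon>0$ is small. So $(x^k,w^k)$ is still an orbit of \eqref{e:red}.

The apex is feasible and minimizes $J$, with value $-\varepsilon$. Hence
$(\bar x+\varepsilon z,0)\in\mathcal Z$. Every $X^N$ lies on the base, where
$J=0$, so its gap with respect to this saddle point is $\varepsilon$.\qed

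\subsection{Proof of Proposition~\ref{p:sched}}

Let $\bar x\in C$ and let $v$ be a unit vector with $Sv=\rho v$. For
$\tau\in\,]0,1]$ take
$J=\iota_{\bar x+\R v}+\frac12(\tau^{-1}-1)\|\cdot-\bar x\|^2$, so that
$(\bar x,0)\in\mathcal Z$. As in \eqref{e:line} and \eqref{e:phi},
\[
\xi_{k+1}=\tau(q_k\xi_k-y_k),\qquad y_{k+1}=y_k+\rho\xi_{k+1},
\]
where $|q_k|\leq\rho-1$ and, by homogeneity, $q_k$ does not depend on $\tau$.
Start from $\xi_0=0$ and $y_0=1$, and set $y_{-1}=1$. Then
\[
y_{k+1}=(1-\tau\rho)y_k+\tau q_k(y_k-y_{k-1}),
\]
so $y_k$ is a polynomial in $\tau$ of degree at most $k$. Evaluate it at
$\tau=-2/\rho$. As long as $y_k\geq y_{k-1}\geq0$, the recursion gives
$y_{k+1}\geq y_k+2y_{k-1}$. By induction, $y_k(-2/\rho)\geq2^k$.

Suppose that $(\xi_k)$ is bounded for every $\tau\in\,]0,1]$. Then so is
$y_k=q_k\xi_k-\xi_{k+1}/\tau$. Therefore the measure of the closed set
$E_M=\{\tau\in[0,1]:\sup_k|y_k(\tau)|\leq M\}$ tends to $1$ as $M\to\infty$.
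By \eqref{e:remez},
\[
2^k\leq M\,\chi\Big(\frac2{|E_M|}-1\Big)^k\chi\Big(1+\frac4\rho\Big)^k .
\]
Take $k$-th roots, let $k\to\infty$, and then let $M\to\infty$. We obtain
$\chi(1+4/\rho)\geq2=\chi(5/4)$, which contradicts $\rho>16$.\qed

\subsection{Proof of Proposition~\ref{p:others}}

(i) Let $b=0$, $S_0=\operatorname{diag}(0,\rho)$ and
$v=(\sqrt{1-s},\sqrt s)$. Since $\rho>1$, for small $s>0$ we have $\rho s<2$ and
\[
\|(\Id-S_0)v\|^2-\Big(1-\frac{\rho s}2\Big)^2
=\rho s\Big(\rho-1-\frac{\rho s}4\Big)>0 .
\]
Let $v'=-(\Id-S_0)v/\|(\Id-S_0)v\|$. For $n\geq3$ choose unit vectors
$v_0,\dots,v_{2n}$, with consecutive angles at most $\pi/n$, such that $v_0=v$,
$v_n=(1,0)$ and $v_{2n}=v'$. Let $T$ project successively onto the lines
$\R v_1,\dots,\R v_{2n}$. Then $Tv=c_nv'$ with
$\cos^{2n}(\pi/n)\leq c_n\leq1$. Since $c_n\to1$, we can fix $n$ such that
\[
\scal{(\Id-S_0)v}{Tv}=-c_n\|(\Id-S_0)v\|<\frac{\rho s}2-1 .
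\]
Take as rows of $A$ unit normals to $v_1,\dots,v_{2n}$, in this order. Repeat
the $n$-th row, $(0,1)$, consecutively $l$ times, and scale $A$ so that
$\|A\|^2=\rho$. The Kaczmarz sweep equals $T$ for every $l$, while $S\to S_0$ as
$l\to\infty$. For large $l$ we thus have $q<\lambda/2-1$ in
Lemma~\ref{l:lin}, and $T$ is not stable.

\medskip
(ii) Here $L_1Tx=Tx=x-A^\dagger(Ax-b)$, so (H1) holds with
$R=(AA^*)^\dagger+P_{\ker A^*}$. We have $R\succeq\min\{1,1/\rho\}\Id$ and
$\|A^*(\Id+2R)A\|=\rho+2$. Hence Proposition~\ref{p:crit} applies if $\rho<2$.
Conversely, if $Sv=\rho v$, then $\varphi=0$, and Lemma~\ref{l:lin} shows that
stability requires $\rho<2$.

\medskip
(iii) For $T=L_\kappa$, equation \eqref{e:r} gives
$r(\lambda)=1+\kappa-\kappa\lambda$. The polynomial
\[
4-\lambda(1+2r(\lambda))=2\kappa\lambda^2-(3+2\kappa)\lambda+4
\]
has discriminant $(2\kappa-1)(2\kappa-9)$, so it is positive when
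$1/2<\kappa<9/2$. As $\kappa\to1/2$, the minimum of $r$ on $[0,\rho]$ tends to
$(3-\rho)/2$, which exceeds $1/6$ if $\rho<8/3$. Also $\kappa\rho<2$ for
$\kappa$ near $1/2$. The first claim follows from Proposition~\ref{p:crit}.

For the second claim let $2<\rho<3$, $b=0$ and
$A=\operatorname{diag}(\sqrt2,\sqrt\rho,\sqrt\rho,\sqrt\rho,\sqrt\rho)$.
Suppose that $L_\kappa$ is stable, and put $q=(1-\rho)(1-\kappa\rho)$.
Lemma~\ref{l:lin} gives $\kappa>1/2$ on the first coordinate axis, and $q<1$ on
the second. Hence
\begin{equation}\label{e:q}
(\rho-1)(\rho/2-1)<q<1 .
\end{equation}
We construct a cycle of period $7$ for all $(\rho,q)$ near $(3,1)$. By
\eqref{e:q}, this is a contradiction when $\rho$ is close to $3$.

Set the first coordinate to zero and identify the other four with
$\mathbb C^2$. Let $\theta_1=4\pi/7$, $\theta_2=2\pi/7$,
$\zeta_l=e^{i\theta_l}$ and
\[
c_l=\frac{3-4\sin^2(\theta_l/2)}{2\sin(\theta_l/2)}>0,\qquad
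\alpha_1=\sqrt{3/c_1},\qquad \alpha_2=\sqrt{1/c_2}.
\]
Define sequences of period $7$ by their components $l=1,2$:
\[
x^k_l=\alpha_l\zeta_l^k,\qquad
w^k_l=\frac{\sqrt\rho\,\alpha_l\zeta_l^{k+1}}{\zeta_l-1},\qquad
g^k_l=\alpha_l\zeta_l^k\Big(\frac q{\zeta_l}-1-\frac\rho{\zeta_l-1}\Big).
\]
Then $w^k=w^{k-1}+Ax^k$ and $g^k=qx^{k-1}-A^*w^{k-1}-x^k$. At $(\rho,q)=(3,1)$
we have $g^k_l=i\alpha_lc_le^{i(k-1/2)\theta_l}$, so
\[
\scal{g^k}{x^{k+j}}=3\sin\frac{(4j+2)\pi}7+\sin\frac{(2j+1)\pi}7 .
\]
For $j=0,\dots,6$ these numbers are, to within $0.01$,
\[
2.78,\quad 2.28,\quad -2.14,\quad 0,\quad 2.14,\quad -2.28,\quad -2.78 .
\]
Thus $\scal{g^k}{x^j-x^k}<0$ whenever $j\not\equiv k$ modulo $7$. By continuity
this remains true for $(\rho,q)$ near $(3,1)$. The convex function
$J(x)=\max_k\scal{g^k}{x-x^k}$ then satisfies $J(x^k)=0$ and
$g^k\in\partial J(x^k)$. So $(x^k,w^k)$ is a nonconstant periodic orbit of
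\eqref{e:red}. Finally, $\mathcal Z\neq\emptyset$ because $J$ is finite and $A$
is invertible.\qed

\begin{thebibliography}{99}\small
\bibitem{BUG} S.~Banert, M.~Upadhyaya and P.~Giselsson, The Chambolle--Pock
method converges weakly with $\theta>1/2$ and
$\tau\sigma\|L\|^2<4/(1+2\theta)$, arXiv:2309.03998, 2023.
\bibitem{BE} P.~Borwein and T.~Erd\'elyi, \emph{Polynomials and Polynomial
Inequalities}, Springer, 1995.
\bibitem{BDV} L.~Brice\~no-Arias, J.~Deride and C.~Vega, Random activations in
primal-dual splittings for monotone inclusions with a priori information,
arXiv:2011.02652, 2020.
\bibitem{BL} L.~Brice\~no-Arias and S.~L\'opez Rivera, A projected primal-dual
splitting for solving constrained monotone inclusions, arXiv:1805.11687, 2018.
\bibitem{CP} A.~Chambolle and T.~Pock, A first-order primal-dual algorithm for
convex problems with applications to imaging, \emph{J. Math. Imaging Vision} 40
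(2011), 120--145.
\bibitem{CYBC} X.~Chang, J.~Yang, J.~Bai and J.~Cao, A primal-dual splitting
algorithm with convex combination and larger step sizes for composite monotone
inclusion problems, arXiv:2510.00437, 2025.
\bibitem{GDT} B.~Goujaud, A.~Dieuleveut and A.~Taylor, Counter-examples in
first-order optimization: a constructive approach, \emph{IEEE Control Syst.
Lett.} 7 (2023).
\bibitem{HMXY} B.~He, F.~Ma, S.~Xu and X.~Yuan, A generalized primal-dual
algorithm with improved convergence condition for saddle point problems,
arXiv:2112.00254, 2021.
\bibitem{HMY} B.~He, F.~Ma and X.~Yuan, Optimal proximal augmented Lagrangian
method and its application to full Jacobian splitting for multi-block separable
convex minimization problems, \emph{IMA J. Numer. Anal.} 40 (2020).
\bibitem{LRP} L.~Lessard, B.~Recht and A.~Packard, Analysis and design of
optimization algorithms via integral quadratic constraints, \emph{SIAM J.
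Optim.} 26 (2016), 57--95.
\bibitem{LY} Y.~Li and M.~Yan, On the improved conditions for some primal-dual
algorithms, arXiv:2201.00139, 2022.
\bibitem{MCJH} Y.~Ma, X.~Cai, B.~Jiang and D.~Han, Understanding the convergence
of the preconditioned PDHG method: a view of indefinite proximal ADMM,
arXiv:2301.02984, 2023.
\bibitem{MBR} D.-E.~Mirciu, M.~Benning and E.~Resmerita, Primal-dual methods and
acceleration for Morozov and equality constrained regularization,
arXiv:2608.27106, 2026.
\bibitem{MMRV} C.~Molinari, M.~Massias, L.~Rosasco and S.~Villa, Iterative
regularization for low complexity regularizers, arXiv:2202.00420, 2022.
\bibitem{U} M.~Upadhyaya, The Chambolle--Pock method converges weakly with
$0<\theta\le1/2$ and
$\tau\sigma\|L\|^2<4\theta(2-\theta)/(1-2\theta+9\theta^2-4\theta^3)$,
arXiv:2604.06423, 2026.
\bibitem{UBTG} M.~Upadhyaya, S.~Banert, A.~Taylor and P.~Giselsson, Automated
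tight Lyapunov analysis for first-order methods, arXiv:2302.06713, 2023.
\bibitem{VMRV} C.~Vega, C.~Molinari, L.~Rosasco and S.~Villa, Fast iterative
regularization by reusing data, arXiv:2204.10131, 2022.
\bibitem{ZF} G.~Zames and P.~L.~Falb, Stability conditions for systems with
monotone and slope-restricted nonlinearities, \emph{SIAM J. Control} 6 (1968),
89--108.
\end{thebibliography}
\end{document}
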